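# When Asynchronous Labels Help: The Price of Delay under Covariate and Label Shift

Claude

*Autonomous unpublished manuscript*

In a stream with asynchronous labels, either the feature or the label of each example arrives at once, and the other half arrives $d$ rounds later. We ask whether such a stream is *easier* than one in which the same half always comes first. Suppose that each round is an adversarial covariate shift or label shift of a reference distribution, with density ratio at most $B$. If the arrival order is fixed, the minimax regret over $T$ rounds is $\Theta(\sqrt{dT})$, even with two classes. If the order is uniformly random, it is $\Theta(\sqrt T\,K(d))$, where
$$K(n)=\min\{C,\ n^{1/4}\sqrt{\log(1+B)},\ \sqrt n\}$$
and $C$ is the number of classes. Against an oblivious environment, the rate for a fixed number of models is $\Theta(\sqrt T+\sqrt d\,K(T))$. For examples with three or more parts, the exponent $1/4$ survives, but $\log(1+B)$ becomes $B$. No conditioning assumption on the reference distribution is needed.

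Additional Key Words and Phrases: Asynchronous data, Delayed feedback, Distribution shift, Minimax regret

## 1 INTRODUCTION

Models trained on data streams face late feedback and changing distributions. Qian, Zhang, Zhao and Zhou [1] pointed out that when features and labels travel separately, either one can be late. They treated this as an additional difficulty and proposed the LACH algorithm, which turns the early half into a hint for the missing gradient. They left the combination with distribution shift to future work.

This paper asks whether the uncertain order is a resource: *is it better to receive a random half first than always to receive the same half first?*

Distribution shift suggests that it may be. A covariate shift is determined by the feature marginal, and a label shift by the label marginal. If the learner is not told which kind occurred, neither marginal suffices alone. An asynchronous stream supplies fresh, unpaired samples of both. Together the marginals do determine the shifted distribution, but the inverse problem can be arbitrarily ill-conditioned, and the distribution may change every round.

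We determine what these samples are worth. The table gives the minimax regret up to constants.

| Early part | Environment | Regret |
|---|---|---|
| always the same half | adaptive or oblivious | $\sqrt{dT}$ |
| a uniformly random half | adaptive | $\sqrt T\,K(d)$ |
| a uniformly random half | oblivious, fixed number of models | $\sqrt T+\sqrt d\,K(T)$ |
| a uniformly random one of $k\ge3$ parts | adaptive | $\sqrt T\min\{(kd)^{1/4}\sqrt B,\sqrt d\}$ |

The contributions are the following.

(1) For online convex optimization, we find the minimax regret jointly in $T,d,C,B$ and the probability that the label comes first. A uniformly random order removes the price of delay when $C$ is bounded. When $B$ is bounded, it lowers the price from $d^{1/2}$ to $d^{1/4}$.

(2) We find the rate against oblivious environments and the rate for examples with more than two parts.

(3) We show that, for finite $B$, not knowing the reference distribution adds only a term independent of $T$ to the adaptive rate.

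Section 2 reviews earlier work and Section 3 gives the model. Sections 4, 5 and 6 contain the algorithms, the results and the proofs. Section 7 concludes.

## 2 RELATED WORK

**Delayed Feedback and Hints.** The worst-case regret under delay $d$ is $\Theta(\sqrt{dT})$ [2, 3]; see [4] for a recent treatment. The guarantee of LACH is $O\big(\sqrt{(d+\log T)\sum_t\|\nabla\ell_t-h_t\|^2}\big)$. It remains at least of order $\sqrt{dT}$ whenever the early half leaves constant uncertainty about the gradient.

The sharpest hint-dependent bounds we know charge the error of the hints summed over the missing window [5, 6]. They do not supply accurate hints for our problem. Even with the hints constructed here, Theorem 5 of Flaspohler et al. [5] gives $d^{3/8}\sqrt T$ for bounded $B$. We reach the optimal $d^{1/4}\sqrt T$ with a different update.

**Intermediate Observations and Shift.** Esposito et al. [7] show that an immediately observed state reduces the price of delay when the law of the loss given the state is fixed. This corresponds to a single kind of shift, with the matching half always first. Online adaptation to label shift [8] or covariate shift [9] also fixes the kind of shift, and the bounds of [8] depend on the conditioning of a confusion matrix. We know of no earlier regret rates for unannounced shifts of both kinds with a random arrival order.

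**Borrowed Techniques.** Additive approximations are classical in estimation with known marginals [10], and obtaining estimators by duality follows [11]. Lemma 1 uses a nonlinear test function, as is standard for elliptic equations with $L^1$ data [12]. It is related in spirit to stability results for entropic transport [13].

Interleaved learners and block lower bounds come from [2], learning among hints from [5], and smoothed potentials from [14]. Our adaptive environment hides its information in the manner of Kyle's insider [15]. Doubling values through three-variable equations is familiar from reductions between linear systems [16].

## 3 PROBLEM FORMULATION

Let $\mathcal X$ be a finite feature set of arbitrary size, and let $\mathcal Y$ be a disjoint set of $C\ge2$ labels. Elements of $\mathcal X\cup\mathcal Y$ are called *symbols*. For a function $f$ on symbols and an example $e=(x,y)$, write $\bar f(e)=f(x)+f(y)$.

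Fix a reference distribution $P$ on examples and $B\in[2,\infty]$. Put $L=\log(1+B)$, so that $L>1$. A *$B$-shift* is a probability distribution $u(x)P(x,y)$ (covariate shift) or $u(y)P(x,y)$ (label shift) with $0\le u\le B$. Since the environment may choose its shift at random, we work with the convex hull $\mathcal S_B(P)$ of all $B$-shifts.

Let $1\le d\le T$ and $p\in[0,1]$. Round $t$ proceeds as follows.

1. The environment chooses $Q_t\in\mathcal S_B(P)$, and the learner chooses $w_t\in\mathcal W$.
2. An example $e_t\sim Q_t$ is drawn, and the learner incurs $\ell(w_t;e_t)$.
3. An independent coin selects the early symbol $z_t$, which is the label with probability $p$ and the feature otherwise. The learner sees $z_t$.
4. The other half is revealed at the end of round $t+d$.

The regret is $R_T=\sum_t\ell(w_t;e_t)-\min_w\sum_t\ell(w;e_t)$. An *adaptive* environment sees all earlier rounds, including their coins. An *oblivious* one chooses every $Q_t$ in advance. The learner knows $\ell$, the parameters and, except in Corollary 4, $P$.

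The *minimax regret* is the best achievable worst-case $\mathbb E R_T$, maximized over $\mathcal X,P,\mathcal W,\ell$. All our lower bounds remain valid if $w_t$ may depend on $z_t$, as in [1]. The two conventions therefore have the same rates.

## 4 PROPOSED METHOD

We work with gains $g_t=g_t(e_t)$, where the function $g_t(\cdot)$ is known to the learner in round $t$ and has norm at most one. For convex losses with subgradients bounded by $G$, take $g_t(e)=-\nabla\ell(w_t;e)/G$.

### 4.1 Hints from Unpaired Halves

A hint need not predict its own gain. It only has to be nearly unbiased under every admissible shift. For a parameter $n>0$, solve the convex program
$$\phi_t\in\arg\min_{\max_z\|\phi(z)\|\le K(n)}\ \max_{Q\in\mathcal S_B(P)}\big\|\mathbb E_Q[g_t(e)-\bar\phi(e)]\big\|.\tag{1}$$
Set $h_t=\phi_t(z_t)/p$ if $z_t$ is a label, and $h_t=\phi_t(z_t)/(1-p)$ otherwise. The conditional mean of $h_t$ is then $\mathbb E_{Q_t}\bar\phi_t$.

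### 4.2 Handling the Delay

**Algorithm 1.** The input is a smooth convex potential $\Phi$. Divide time into blocks of $d$ rounds.

1. At the start of a block, let $S$ be the sum of the gains in all earlier blocks of the same parity. All these gains have arrived. Set $v=0$.
2. In each round of the block, play $w_t=\nabla\Phi(S+v)$ and then update $v\leftarrow(1-1/d)v+3h_t$.

The algorithm overweights the hints and then forgets them gradually. Forgetting creates a negative term in the regret, which absorbs their bias.

### 4.3 Exploiting an Oblivious Environment

Against an oblivious environment, a large hint can be hidden inside a random perturbation. Consider scalar gains and $\mathcal W=[-1,1]$. Let $\nu(\xi)=e^{-|\xi|/\lambda}/(2\lambda)$, where $\lambda$ bounds every $|h_t|$.

**Algorithm 2.** After round $t$, draw $\xi_t$ from the density
$$\Big(\frac12+\frac{h_t}4\Big)\nu(\xi-2)+\Big(\frac12-\frac{h_t}4\Big)\nu(\xi+2).\tag{2}$$
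With blocks and $S$ as in Algorithm 1, play
$$w_t=\operatorname{sign}\Big(S+3\sum_{i=0}^{d-1}(1-1/d)^i\,\xi_{t-1-i}\Big),$$
where every $\xi$ indexed before the current block is replaced by a fresh draw from $\nu$.

One coefficient in (2) may be negative. The expression is still a density, because
$$\frac{|\nu(\xi-2)-\nu(\xi+2)|}{\nu(\xi-2)+\nu(\xi+2)}\le\tanh(2/\lambda)\le 2/\lambda.$$

## 5 THEORETICAL RESULT

All implied constants are universal. Except in Theorem 2, we make the following assumption.

**Assumption 1.** $\mathcal W$ is a compact convex subset of a Euclidean space, contains $0$, and has diameter at most $D$. Each $\ell(\cdot;e)$ is convex, with subgradients of norm at most $G$.

For a vector-valued function $f$ on symbols, define
$$\Delta f(z)=\sum_{e\ni z}P(e)\bar f(e),\qquad \|\Delta f\|_1=\sum_z\|\Delta f(z)\|.$$
Thus $\Delta f$ lists the marginals of the signed measure $\bar fP$. The first lemma says that this measure is small whenever its marginals are.

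**Lemma 1.** *(a) $\mathbb E_P\|\bar f\|\le C\|\Delta f\|_1$.*

*(b) If $\mathbb E_P[\|f(x)\|+\|f(y)\|]\le1$ and $\max_z\|f(z)\|\le B<\infty$, then $(\mathbb E_P\|\bar f\|)^2\le2L\|\Delta f\|_1$.*

**Lemma 2.** *For every $n>0$, the value of program (1) is at most $K(n)/\sqrt n$.*

**Lemma 3.** *Let $\Phi$ be convex, with an $\eta$-Lipschitz gradient taking values in $\mathcal W$. Suppose $\Phi(S)-\Phi(0)\ge\max_{w}\langle S,w\rangle-\Gamma$ for all $S$. Suppose also that, conditionally on earlier rounds,*
$$\mathbb E\|g_t\|^2\le\sigma^2,\qquad\mathbb E\|h_t\|^2\le\sigma^2,\qquad\|\mathbb E[g_t-h_t]\|\le\sigma/\sqrt d .$$
*Then Algorithm 1 satisfies $\mathbb E\max_w\sum_t\langle g_t,w-w_t\rangle\le2\Gamma+46\eta\sigma^2T$.*

These lemmas give the upper bound in the main theorem.

**Theorem 1.** *Let $q=\min\{p,1-p\}$. Against adaptive environments, the minimax regret is*
$$\Theta\Big(DG\sqrt T\,\min\Big\{\frac C{\sqrt q},\ \Big(\frac dq\Big)^{1/4}\sqrt{\log(1+B)},\ \sqrt d\Big\}\Big).$$
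*For $q=0$ this reads $\Theta(DG\sqrt{dT})$, and the lower bound then holds even for oblivious environments.*

**Proof Sketch.** Take $p=1/2$. Hints of size $\kappa$ can achieve bias $O(L/\kappa)$, so Lemma 3 gives squared regret of order $T(\kappa^2+dL^2/\kappa^2)$. Balancing produces the fourth root. For the lower bound, we place features and labels alternately on a cycle. Shifts can then move mass around the cycle while barely changing the marginals. □

**Remark 1.** The upper bound also covers i.i.d. delays $d_t$, as in [1], when they are drawn independently of the stream and their law is known. Take $d=\max\{1,\lceil2\mathbb E d_1\rceil\}$ and use $g_t\mathbf 1\{d_t\le d\}/\Pr(d_t\le d)$ in $S$. This at most doubles $\sigma$, and it changes the total gain by a martingale of expected norm at most $\sqrt T$.

Against an oblivious environment, $d$ and $T$ exchange roles.

**Theorem 2.** *Let $p=1/2$, and let $\mathcal W$ consist of $N\ge2$ models with arbitrary losses in $[0,1]$. Against oblivious environments, the minimax regret of randomized learners is*
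$$\Omega\big(\sqrt T+\sqrt d\,K(T)\big)\quad\text{and}\quad O\big((\sqrt T+\sqrt d\,K(T))\log^2N\big).$$

Next, let an example have $k$ parts, taken from disjoint finite alphabets of unrestricted size. A $B$-shift reweights $P$ by a function of one part. One uniformly random part arrives at once, and the others arrive after $d$ rounds.

**Theorem 3.** *For $k\ge3$, the minimax regret against adaptive environments is*
$$\Theta\big(DG\sqrt T\min\{(kd)^{1/4}\sqrt B,\ \sqrt d\}\big).$$

Logarithmic dependence on the density ratio is therefore special to two halves. Returning to two halves, we can drop the knowledge of $P$.

**Corollary 4.** *Let $p=1/2$ and let $P_1,\dots,P_M$ be given. Suppose that, for one fixed unknown $i$, every $Q_t$ is within $\ell_1$ distance $1/\sqrt d$ of $\mathcal S_B(P_i)$. Then some learner achieves, against adaptive environments,*
$$\mathbb ER_T=O\big(DG\,K(d)\,(\sqrt T+d^{3/2}\sqrt{\log M})\big).$$
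*If $B<\infty$ and $P$ is entirely unknown, this holds with $\log M=O(|\mathcal X|C\log(Bd))$.*

## 6 PROOF

### 6.1 Preliminary

If $\Psi$ is convex with an $\eta$-Lipschitz gradient, then [17, Theorem 2.1.5]
$$\frac{\|\nabla\Psi(a)-\nabla\Psi(b)\|^2}{2\eta}\le\Psi(a)-\Psi(b)-\langle\nabla\Psi(b),a-b\rangle\le\frac\eta2\|a-b\|^2.\tag{3}$$

For independent centered real variables $M_i$, symmetrization and the inequalities of Khintchine and Jensen give $\mathbb E|\sum_i M_i|\ge\big(\frac18\sum_i(\mathbb E|M_i|)^2\big)^{1/2}$. In particular, if $\lfloor T/d\rfloor$ of them satisfy $\mathbb E|M_i|\ge d\delta$, then
$$\mathbb E\Big|\sum_iM_i\Big|\ge\delta\sqrt{dT}/4.\tag{4}$$

We also use a *membership rule*. Suppose $u>0$ and $\max u/\min u\le B$ on each alphabet. Then the distribution proportional to $\bar uP$ lies in $\mathcal S_B(P)$, because each summand normalizes to a $B$-shift.

### 6.2 Proof of Lemma 1

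(a) First let $f$ be scalar. View each example as an edge of a bipartite graph, and send flow $P(e)\bar f(e)$ from $x$ to $y$. Flow runs downhill for the potential equal to $f$ on $\mathcal X$ and $-f$ on $\mathcal Y$, so it is acyclic. Its net outflow at $z$ is $\pm\Delta f(z)$.

The flow therefore decomposes into simple paths of total weight $\|\Delta f\|_1/2$. Each path has at most $2C$ edges, which proves the claim. For vector-valued $f$, apply this to $\langle f,\gamma\rangle$ and average over a standard Gaussian $\gamma$.

(b) Let $A(a)=\log(1+\|a\|)\,a/\|a\|$, with $A(0)=0$. This map is odd. Its Jacobian is symmetric, with eigenvalues $1/(1+\|a\|)$ and $\log(1+\|a\|)/\|a\|\ge1/(1+\|a\|)$. Integrating along the segment from $-b$ to $a$ gives
$$\langle A(a)+A(b),a+b\rangle\ge\frac{\|a+b\|^2}{1+\|a\|+\|b\|}.$$
By Cauchy–Schwarz,
$$\begin{aligned}(\mathbb E_P\|\bar f\|)^2&\le\mathbb E_P\big[1+\|f(x)\|+\|f(y)\|\big]\cdot\mathbb E_P\big\langle A(f(x))+A(f(y)),\bar f\big\rangle\\&\le2\sum_z\langle A(f(z)),\Delta f(z)\rangle\le2L\|\Delta f\|_1.\qquad\square\end{aligned}$$

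### 6.3 Proof of Lemma 2

Put $\kappa=K(n)$. If $\kappa=\sqrt n$, take $\phi=0$.

Otherwise, discard the symbols of zero probability. Let $\mathcal F$ be the compact convex set of $f$ with $\mathbb E_P[\|f(x)\|+\|f(y)\|]\le1$ and $\max_z\|f(z)\|\le B$. Every $Q\in\mathcal S_B(P)$ has the form $\bar uP$, where $u$ times any unit vector belongs to $\mathcal F$. By the minimax theorem, the value of (1) is at most
$$\max_{f\in\mathcal F}\min_\phi\mathbb E_P\langle\bar f,g_t-\bar\phi\rangle\le\max_{f\in\mathcal F}\big(\mathbb E_P\|\bar f\|-\kappa\|\Delta f\|_1\big).$$
Here we used $\mathbb E_P\langle\bar f,\bar\phi\rangle=\sum_z\langle\Delta f(z),\phi(z)\rangle$.

If $\kappa=C$, Lemma 1(a) bounds this by zero. If $\kappa=n^{1/4}\sqrt L$, Lemma 1(b) bounds it by
$$\max_a\Big(a-\frac{\kappa a^2}{2L}\Big)=\frac L{2\kappa}=\frac{\kappa}{2\sqrt n}.\qquad\square$$

### 6.4 Proof of Lemma 3

Pad the last block with zero gains and hints. Fix a block and number its rounds $j=1,\dots,d$. Put
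$$\Psi(v)=\Phi(S+v)-\Phi(S)-\langle\nabla\Phi(S),v\rangle,\quad a_j=\nabla\Psi(v_j),\quad c_j=g_j-h_j,\quad M=\sum_jg_j.$$
The update reads $3h_j=(v_{j+1}-v_j)+v_j/d$, with $v_1=0$. The two sides of (3) give
$$\langle v_{j+1}-v_j,a_j\rangle\ge\Psi(v_{j+1})-\Psi(v_j)-\frac\eta2\|v_{j+1}-v_j\|^2,\qquad\langle v_j,a_j\rangle\ge\Psi(v_j)+\frac{\|a_j\|^2}{2\eta}.$$
Since $\|v_j\|\le3\sum_i\|h_i\|$, we have $\sum_j\|v_{j+1}-v_j\|^2\le36\sum_j\|h_j\|^2$. Hence
$$3\sum_j\langle h_j,a_j\rangle\ge\Psi(v_{d+1})+\frac1d\sum_j\Psi(v_j)+\sum_j\frac{\|a_j\|^2}{2\eta d}-18\eta\sum_j\|h_j\|^2.$$
Summing the update gives $3M=v_{d+1}+\frac1d\sum_jv_j+3\sum_jc_j$. By convexity and (3),
$$3\Psi(M)\le\Psi(v_{d+1})+\frac1d\sum_j\Psi(v_j)+\frac{9\eta}2\Big\|\sum_jc_j\Big\|^2.$$
Combining the last two inequalities and using $w_j=\nabla\Phi(S)+a_j$, we obtain
$$\begin{aligned}\Phi(S+M)-\Phi(S)-\sum_j\langle g_j,w_j\rangle\le{}&6\eta\sum_j\|h_j\|^2+\frac{3\eta}2\Big\|\sum_jc_j\Big\|^2\\&-\sum_j\Big(\langle c_j,a_j\rangle+\frac{\|a_j\|^2}{6\eta d}\Big).\end{aligned}\tag{5}$$

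Splitting $c_j$ into its conditional mean and a martingale difference gives $\mathbb E\|\sum_jc_j\|^2\le2d\sigma^2+8d\sigma^2$. Since $a_j$ is determined before round $j$, each term of the last sum has expectation at least
$$\min_{a\ge0}\Big(-\frac{\sigma a}{\sqrt d}+\frac{a^2}{6\eta d}\Big)=-\frac32\eta\sigma^2.$$
The right side of (5) therefore has expectation at most $23\eta d\sigma^2$.

There are at most $2T/d$ blocks. The potentials telescope within each parity, and each parity contributes one $\Gamma$. □

### 6.5 Proof of Theorem 1

**Upper bound.** Take $\Phi(S)=\max_{w\in\mathcal W}\{\langle S,w\rangle-\|w\|^2/(2\eta)\}$. Its gradient is the projection of $\eta S$ onto $\mathcal W$, and $\Gamma=D^2/(2\eta)$. With $\eta=D/(\sigma\sqrt{46T})$, Lemma 3 and convexity of the losses give
$$\mathbb ER_T\le14\,DG\sigma\sqrt T.\tag{6}$$
If $q=0$, use zero hints and $\sigma=\sqrt d$. If $q>0$, use (1) with $n=qd$. The hints have second moment at most $2K(qd)^2/q$ and bias at most $K(qd)/\sqrt{qd}$. So $\sigma=\sqrt{2/q}\,K(qd)\ge1$ is admissible. Finally, $K(qd)/\sqrt q$ is the minimum in the theorem.

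**Lower bound.** By rescaling, it suffices to take $\mathcal W=[-1,1]$ and $\ell(w;e)=-wg(e)$ with $|g|\le1$.

**Definition 1.** A *hard family* is a segment $Q_s=Q_0+s\mu\in\mathcal S_B(P)$, $|s|\le1$, such that under $Q_0$ the gain $g$ has mean zero given any one part. Its *signal* is $\theta=\sum_eg(e)\mu(e)>0$. Write the law of the early symbol under $Q_s$ as $(1+s\alpha(z))\pi(z)$. The *visibility* of the family is $\chi=\mathbb E_\pi\alpha^2$.

**Lemma 4.** *If a hard family has $\chi\le1/d$, an adaptive environment forces $\mathbb ER_T\ge\theta\sqrt{dT}/16$. If $\chi=0$, the environment can be oblivious.*

*Proof.* Draw an independent uniform sign $\tau$ for each full block of $d$ rounds, and use $Q_0$ in leftover rounds. Let $\rho_t$ be the posterior mean of $\tau$ given the block's early symbols before round $t$. Use $Q_{s_t}$ with $s_t=(\tau-\rho_t)/2$.

Blocks are independent, and no late half arrives within its own block. Given the learner's past, $s_t$ thus has mean zero, and $e_t$ has law exactly $Q_0$. Hence $\mathbb E[w_tg(e_t)]=0$, even if $w_t$ depends on $z_t$.

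Bayes' rule gives $\rho_{t+1}-\rho_t=\alpha(z_t)(1-\rho_t^2)/2$. Since $\rho_t$ is a martingale starting at zero, $\mathbb E\rho_t^2\le d\chi/4\le1/4$. Therefore
$$\mathbb E[\tau g(e_t)]=\theta(1-\mathbb E\rho_t^2)/2\ge\theta/4.$$
Each block sum is centered and has expected absolute value at least $d\theta/4$. The best comparator gains $|\sum_tg(e_t)|$, so (4) proves the bound. If $\chi=0$, then $\rho_t\equiv0$ and the environment is oblivious. □

The family we need lives on a cycle. For $i\in\mathbb Z_m$, let
$$e_i^+=(x_i,y_i),\qquad e_i^-=(x_i,y_{i+1}),\qquad g(e_i^\pm)=\pm1.$$

**Lemma 5.** *Let $n>0$ and $m=\max\{2,\lfloor K(n)\rfloor\}$, so that $m\le C$. For some $P$ there is a hard family $Q_s(e_i^\pm)=(1\pm sJ_i)/(2m)$ with*
$$|J_i-J_{i-1}|\le\frac1{\sqrt n},\qquad\theta=\frac1m\sum_iJ_i\ge\frac{K(n)}{2560\sqrt n}.$$

*Proof.* Given positive weights $u$ on symbols and values $f(y_i)$, put $P(e)\propto1/\bar u(e)$ on the cycle and define
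$$J_i=\frac{f(y_i)-f(y_{i+1})}{\bar u(e_i^+)+\bar u(e_i^-)},\qquad f(x_i)=-\frac{\bar u(e_i^-)f(y_i)+\bar u(e_i^+)f(y_{i+1})}{\bar u(e_i^+)+\bar u(e_i^-)}.$$
Then $\bar f(e_i^\pm)=\pm J_i\bar u(e_i^\pm)$, so $Q_s\propto(\bar u+s\bar f)P$. By the membership rule, $Q_s\in\mathcal S_B(P)$ provided that
$$|f|\le u/10\quad\text{and}\quad\tfrac{11}9\max u/\min u\le B.\tag{7}$$
Under the uniform law $Q_0$, the gain is centered given either half.

Put $b=\min\{m,L\}\ge1$. We first arrange (7) together with
$$\frac1m\sum_iJ_i\ge\frac b{1280m},\qquad|J_i-J_{i-1}|\le\frac b{m^2}.\tag{8}$$

For $m=2$, let $u(x_1)=3/2$ and $u=1$ elsewhere, and let $f(y_0)=-f(y_1)=1/20$. Then $J_0=1/40$ and $J_1=-1/50$, and (7) and (8) hold.

For $m\ge3$, put $\beta=b/8$ and
$$u(y_i)=e^{\beta\cos(2\pi i/m)},\qquad u(x_i)=\frac{u(y_i)+u(y_{i+1})}2,\qquad f(y_i)=\frac{u(y_i)}{20}\sin\frac{2\pi i}m.$$
Condition (7) holds because $|f(x_i)|\le\max\{|f(y_i)|,|f(y_{i+1})|\}$ and $e^{2\beta}\le(1+B)^{1/4}$. The sum-to-product formulas give $J_i=J((2i+1)\pi/m)$, where
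$$J(\omega)=\frac1{40}\Big[-\sin\frac\pi m\cos\omega+\cos\frac\pi m\,\sin\omega\,\tanh\Big(\beta\sin\frac\pi m\sin\omega\Big)\Big].$$
Over these $m$ angles, $\cos\omega$ averages to $0$ and $\sin^2\omega$ averages to $1/2$. Also $\cos(\pi/m)\ge1/2$, $\beta\sin(\pi/m)\le1$, and $\tanh a\ge a/2$ on $[0,1]$. The average of $J_i$ is therefore at least $\beta\sin(\pi/m)/320\ge b/(1280m)$. The bound $|J'|\le\pi(1+2\beta)/(40m)$ gives the second part of (8).

Finally, multiply $f$ by $\min\{1,m^2/(b\sqrt n)\}$. The increments of $J_i$ become at most $1/\sqrt n$, and
$$\theta\ge\frac1{1280}\min\Big\{\frac bm,\frac m{\sqrt n}\Big\}.$$
We have $m\ge K(n)/2$. If $m=2$, then $b/m\ge1/2\ge K(n)/(2\sqrt n)$. Otherwise $b/m\ge\min\{1,L/K(n)\}\ge K(n)/\sqrt n$. □

In this family, $\alpha(x_i)=0$ and $\alpha(y_i)=(J_i-J_{i-1})/2$, so $\chi\le p/(4n)$. Both alphabets have $m$ symbols, so we may exchange their roles and assume $p=q$.

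For $q>0$, take $n=qd$. Lemma 4 gives regret $\Omega(\sqrt T\,K(qd)/\sqrt q)$. For $q=0$, take $n=1$. Then $\chi=0$ and $\theta\ge1/2560$. This proves Theorem 1. □

### 6.6 Proof of Theorem 2

**Two models.** Allow the gain functions $g_t(\cdot)\in[-1,1]$ to form any fixed sequence. Put
$$\kappa=K(T),\qquad R=\sqrt T+\kappa\sqrt d,\qquad\lambda=2R/\sqrt d.$$
Run Algorithm 2 with $n=T$. Then $|h_t|\le2\kappa\le\lambda$. Lemma 2 gives $|\mathbb E[h_t-g_t]|\le\kappa/\sqrt T\le1$, so $|\mathbb Eh_t|\le2$.

For the analysis, introduce independent variables $\tilde h_t\in\{-2,2\}$ with $\mathbb E\tilde h_t=\mathbb Eh_t$. Since (2) is affine in $h_t$, the variable $\xi_t$ has exactly the law of $\tilde h_t$ plus an independent draw from $\nu$. Since the environment is oblivious, different rounds are independent.

It follows that $\mathbb E[g_tw_t]$ is the same as for Algorithm 1 run with hints $\tilde h_t$ and potential
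$$\Phi(S)=\mathbb E|S+Z|,\qquad Z=3\sum_{i=0}^{d-1}(1-1/d)^i\zeta_i,\qquad\zeta_i\overset{\text{iid}}\sim\nu,$$
because $\Phi'(S)=\mathbb E\operatorname{sign}(S+Z)$.

Every coefficient in $Z$ lies in $[1,3]$. We can thus take $\Gamma=\mathbb E|Z|\le3\lambda\sqrt{2d}=6\sqrt2R$. The characteristic function of $Z$ is at most $(1+\lambda^2\omega^2)^{-d}\le(1+d\lambda^2\omega^2)^{-1}$. By Fourier inversion, its density is at most $1/(2\lambda\sqrt d)$. Hence $\Phi''\le\eta:=1/(2R)$.

Lemma 3 applies with $\sigma^2=\max\{4,d\kappa^2/T\}\le4R^2/T$ and gives
$$\mathbb E\Big[\Big|\sum_tg_t\Big|-\sum_tg_tw_t\Big]\le12\sqrt2R+92R\le110R.\tag{9}$$

**Many models.** Place the models, with repetitions, at the leaves of a complete binary tree of height $H=\lceil\log_2N\rceil$. Each internal node runs its own copy of Algorithm 2. It outputs its left child's model on sign $+1$ and its right child's model otherwise. The learner plays the root's output.

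Give each round an independent uniform color in $\{1,\dots,H\}$. On rounds of color $j$, a node of height $j$ uses the gain function $\ell(\text{right output};\cdot)-\ell(\text{left output};\cdot)$. On other rounds it uses zero gain and zero hint.

Fix a node of height $j$. Condition on all colors, on the examples and coins of rounds with colors below $j$, and on the randomness of lower nodes. The node's gain functions are now fixed, and the rounds of color $j$ keep their independent laws. So (9) applies. On rounds of color $j$, the node's expected excess loss over either child is at most $55R$.

The color of a round is independent of that round's outputs and example. Over all rounds, the expected excess is therefore at most $55HR$. Summing along a path gives $55H^2R$ against any fixed model. By Hoeffding's maximal inequality, comparing with the best model in hindsight adds at most $\sqrt{T\log N}$.

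**Lower bound.** Use Lemma 5 with $n=T$. Take the two classifiers $x_i\mapsto y_i$ and $x_i\mapsto y_{i+1}$, duplicated if $N>2$. Their zero-one losses are $(1\mp g)/2$, so the regret is half the regret measured in gains.

Playing $Q_0$ throughout forces regret $\Omega(\sqrt T)$. For the other term, note that $m\le2K(T)$, so
$$\max_i|J_i|\le\theta+\frac m{2\sqrt T}\le2561\,\theta.$$
Put $a=1/(8\cdot2561)$. In each full block use $Q_{a\tau}$ with a fresh uniform sign $\tau$, and use $Q_0$ in leftover rounds. By (4), the comparator's expected gain is at least $a\theta\sqrt{dT}/4$.

The posterior mean of $\tau$ is a martingale satisfying
$$|\rho_{t+1}-\rho_t|=\frac{a|\alpha(z_t)|(1-\rho_t^2)}{1+a\rho_t\alpha(z_t)}\le\frac a{\sqrt T}.$$
Hence $\mathbb E|\rho_t|\le a\sqrt{d/T}$. Given the learner's past, $e_t$ has law $Q_{a\rho_t}$. Its conditional expected gain is thus at most $a|\rho_t|\max_i|J_i|$, even if it sees $z_t$ first.

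The learner's total expected gain is at most $2561a^2\theta\sqrt{dT}=a\theta\sqrt{dT}/8$. The regret is therefore $\Omega(\theta\sqrt{dT})=\Omega(\sqrt d\,K(T))$. □

### 6.7 Proof of Theorem 3

Now $\bar f(e)$ sums $f$ over the $k$ parts of $e$. Call the alphabets $V_1,\dots,V_k$.

**Upper bound.** Zero hints allow $\sigma=\sqrt d$ in (6). For $B<\infty$, repeat Section 6.3 with the constraints
$$\sum_i\max_{V_i}\|f\|\le B,\qquad\sum_i\max_{V_i}\|\phi\|^2\le\kappa^2.$$
The dual norm becomes $\|\Delta f\|_*=\big(\sum_i(\sum_{z\in V_i}\|\Delta f(z)\|)^2\big)^{1/2}$. In place of Lemma 1, use
$$(\mathbb E_P\|\bar f\|)^2\le\mathbb E_P\|\bar f\|^2=\sum_z\langle f(z),\Delta f(z)\rangle\le B\|\Delta f\|_*.$$
The hint $k\phi_t(z_t)$ then has bias at most $B/(4\kappa)$ and second moment at most $k\kappa^2$. Taking $\kappa^2=B\sqrt{d/k}$ allows $\sigma^2=B\sqrt{kd}$ in (6).

**Lower bound.** We may assume $B<\infty$, since $B=\max\{2,d\}$ already gives the rate $\sqrt{dT}$. We use three parts and keep the others constant.

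We will specify weights $W(e)>0$ on a set of examples, and functions $u>0$ and $f$ on symbols. Call $I(e)=W(e)\bar f(e)/\bar u(e)$ the *current* of $e$, and call $\sum_{e\ni z}I(e)$ the *imbalance* at $z$. A cycle creates the signal, and two chains shrink its imbalance by a factor of order $B$.

*The cycle.* Let $m\ge2$ be even. Append a common third symbol $o$ to each $e_i^\pm$, and give these examples weight $1/(2m)$ and gain $\pm1$. Let $u(x_i)=3/2$ for $m/2\le i<m$, and let $u=1$ on the other symbols.

Let $f(y_0)=1$ and $f(y_{m/2})=-1$, interpolating linearly along both arcs. Put $f(x_i)=-(f(y_i)+f(y_{i+1}))/2$ and $f(o)=0$.

The current of $e_i^\pm$ is $\pm1/(3m^2)$ on the first arc and $\mp2/(7m^2)$ on the second. Thus $\sum_eg(e)I(e)=1/(21m)$. The only imbalances are $\iota=13/(21m^2)<1/6$ at $y_0$ and $-\iota$ at $y_{m/2}$.

*The chains.* Let $r=\lfloor\log_2B\rfloor$ and $a_0=y_0$. Add a symbol $o'\in V_1$ with $u(o')=1$ and $f(o')=0$. For $j=1,\dots,r$, add symbols $b_j\in V_1$, $a_j\in V_2$ and $c_j\in V_3$, each with $u=2^{j-1}$. Add the three examples
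$$(b_j,a_{j-1},o),\qquad(o',a_{j-1},c_j),\qquad(b_j,a_j,c_j).$$
Give each of them gain zero and weight $W_j$, where $W_j=j^{-2}$ for $j<r$ and $W_r=1$.

Choose $f(b_j)$, $f(c_j)$ and $f(a_j)$, in that order, to make the three currents $-\iota2^{-j}$, $-\iota2^{-j}$ and $\iota2^{-j}$. This balances $a_{j-1}$, $b_j$ and $c_j$.

Attach a second chain at $y_{m/2}$, with the sign of $f$ reversed and the same $o,o'$. The two chains cancel at $o$ and $o'$. The only remaining imbalances are $\pm\iota2^{-r}$ at the two terminal symbols, each of which has weight one.

An example at stage $j$ has $|\bar f(e)|\le3\iota/W_j\le j^2/2$. Hence $|f(b_j)|$, $|f(c_j)|$ and $|f(a_j)|$ are all at most $2|f(a_{j-1})|+3j^2/2$. Since $\sum_jj^22^{-j}=6$, induction bounds them by $10\cdot2^j$. Thus $|f|\le20u$ everywhere.

*The family.* The total weight $\Omega$ lies in $[1,17]$, and the currents sum to zero. Set
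$$P\propto W/\bar u,\qquad Q_s=\frac{W+sI/200}{\Omega}\ \propto\ (\bar u+s\bar f/200)\,P.$$
Since $1\le u\le\max\{3/2,B/2\}$, the membership rule applies. Under $Q_0$ the gain is centered given any part. So this is a hard family with
$$\theta\ge\frac1{21\cdot200\cdot17\,m},\qquad\chi\le\frac2k\Big(\frac{\iota2^{-r}}{200}\Big)^2\le\frac1{km^4B^2}.$$
Let $m$ be the least positive even integer that is at least $(d/k)^{1/4}/\sqrt B$. Then $\chi\le1/d$, and Lemma 4 gives the claimed bound. □

### 6.8 Proof of Corollary 4

Let $\kappa=K(d)$. Compute a hint from each $P_i$ with $n=d$. These hints have norm at most $2\kappa$. The correct candidate has bias at most $(\kappa+1+2\kappa)/\sqrt d\le4\kappa/\sqrt d$.

Run Algorithm 1 with the potential of Section 6.5 and $\sigma=4\kappa$. Within each block, use a fixed convex combination of the candidates' hints.

Hold the realized $g_j$ and $a_j$ fixed, and let $F_i$ be the right side of (5) evaluated with the hints of candidate $i$. That expression is convex in the hints, so its actual value is at most the corresponding combination of the $F_i$. Since $\|a_j\|\le6\eta d\kappa$, we have $|F_i|=O(\eta d^2\kappa^2)$. Every $F_i$ is known before the next block of the same parity.

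Choose the combinations by running Hedge on the losses $F_i$, once for each parity. Over $n$ rounds with losses bounded by $\Lambda$, Hedge has regret $O(\Lambda\sqrt{n\log M})$ on every sequence [18]. Here this amounts to
$$O\big(\eta d^2\kappa^2\sqrt{(T/d)\log M}\big)=O\big(D\kappa d^{3/2}\sqrt{\log M}\big).$$
For the correct candidate, the estimate $\mathbb EF_i\le23\eta d\sigma^2$ still holds, since it used only that $a_j$ is determined before round $j$. The first claim follows.

For unknown $P$, take an $\ell_1$ net of the simplex with radius $1/(2B\sqrt d)$. Its size satisfies $\log M=O(|\mathcal X|C\log(Bd))$. Let $P'$ be the net point nearest to $P$. For any $B$-shift $uP$, the normalization of $uP'$ is a $2B$-shift of $P'$ within distance $1/\sqrt d$ of $uP$. Mixtures inherit this property. Apply the first claim with $2B$, which changes $K$ by at most a factor $\sqrt2$. □

## 7 CONCLUSION

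Under unannounced covariate and label shifts, a random arrival order is polynomially better than either fixed order. A single function $K$, which measures how stably two marginals determine a shifted distribution, governs both the adaptive and the oblivious rate.

Three limitations remain. The hint program grows with $|\mathcal X|C$, and we have not tested it empirically. The dependence on $N$ in Theorem 2 is determined only up to a factor $\log^2N$. The dimension-free oblivious rate for general convex losses is open.

## REFERENCES

[1] Y.-Y. Qian, Z.-Y. Zhang, P. Zhao, and Z.-H. Zhou. 2024. Learning with asynchronous labels. *ACM TKDD*.

[2] M. Weinberger and E. Ordentlich. 2002. On delayed prediction of individual sequences. *IEEE Trans. Inf. Theory* 48.

[3] P. Joulani, A. György, and C. Szepesvári. 2013. Online learning under delayed feedback. *ICML*.

[4] A. Ryabchenko, I. Attias, and D. M. Roy. 2026. A reduction from delayed to immediate feedback for online convex optimization with improved guarantees. arXiv:2602.02634.

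[5] G. Flaspohler et al. 2021. Online learning with optimism and delay. *ICML*.

[6] Y. Bar-On and Y. Mansour. 2024. Non-stochastic bandits with evolving observations. arXiv:2405.16843.

[7] E. Esposito et al. 2023. Delayed bandits: When do intermediate observations help? *ICML*.

[8] Y. Bai, Y.-J. Zhang, P. Zhao, M. Sugiyama, and Z.-H. Zhou. 2022. Adapting to online label shift with provable guarantees. *NeurIPS*.

[9] Y.-J. Zhang, Z.-Y. Zhang, P. Zhao, and M. Sugiyama. 2023. Adapting to continuous covariate shift via online density ratio estimation. *NeurIPS*.

[10] P. Bickel, Y. Ritov, and J. Wellner. 1991. Efficient estimation of linear functionals of a probability measure P with known marginal distributions. *Ann. Statist.* 19.

[11] Y. Polyanskiy and Y. Wu. 2019. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

[12] L. Boccardo and T. Gallouët. 1989. Non-linear elliptic and parabolic equations involving measure data. *J. Funct. Anal.* 87.

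[13] S. Eckstein and M. Nutz. 2022. Quantitative stability of regularized optimal transport and convergence of Sinkhorn's algorithm. *SIAM J. Math. Anal.* 54.

[14] J. Abernethy, C. Lee, A. Sinha, and A. Tewari. 2014. Online linear optimization via smoothing. *COLT*.

[15] A. Kyle. 1985. Continuous auctions and insider trading. *Econometrica* 53.

[16] R. Kyng and P. Zhang. 2017. Hardness results for structured linear systems. *FOCS*.

[17] Y. Nesterov. 2004. *Introductory Lectures on Convex Optimization*. Kluwer.

[18] Y. Freund and R. Schapire. 1997. A decision-theoretic generalization of on-line learning and an application to boosting. *J. Comput. Syst. Sci.* 55.
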